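# Distribution-free kernel regression bounds that adapt to the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty bounds for kernel regression usually start from a description of the noise, such as an energy bound or a variance proxy, and that description limits how fast they shrink. We construct a bound that needs no parameter of the random noise. It has finite-sample coverage whenever this noise has symmetric signs, however large, heavy-tailed or dependent its magnitudes are, and it tolerates an additional adversarial disturbance of bounded energy. At the same time, it nearly matches every method that is told the noise distribution. For every symmetric log-concave noise, every kernel and every sufficiently redundant set of inputs, its width is within a factor $O(\log^3N)$ of the smallest error achievable under the Gaussian process prior. Over a norm ball of functions, the same holds up to a weighted Lebesgue constant. The redundancy condition cannot be dropped. The bound is computed from polynomially many convex problems, and for truncated Gaussian noise and Matérn kernels it shrinks polynomially faster than any sub-Gaussian bound.

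## 1 Introduction

A kernel-based estimate can be used in a safety-critical task only if it comes with a bound on its error. This bound should rest on assumptions that the user can defend, and it should be as narrow as the data allow.

Existing results trade one requirement against the other. Probabilistic bounds [Srinivas et al., 2012; Abbasi-Yadkori, 2013; Teutsch et al., 2026] shrink as data accumulate, but they need centered noise with known tail parameters. Deterministic bounds [Scharnhorst et al., 2023; Lahr et al., 2025, 2026] allow biased and correlated noise from a known set. In particular, Lahr et al. [2025] show that the exact worst case under energy-bounded noise is a Gaussian process (GP) bound with an optimized noise variance. In their experiment with truncated Gaussian noise, this bound is the narrower one for small data sets, but it then levels off and is overtaken by a sub-Gaussian bound. As we show, both are far from optimal for such noise when the data set is large. This raises the question of whether a single bound can be valid without knowledge of the noise distribution and yet be about as narrow as if that distribution were known.

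**Contribution.** We answer this question affirmatively for symmetric log-concave noise, up to logarithmic factors. The comparison is made for the given kernel, training inputs and test input, with no asymptotics and no restriction on the dimension. Its main ingredient is a dimension-free, point-wise error bound for nonlinear kernel estimators whose hypothesis can be verified from the data. Applying this bound repeatedly, each certified interval allows a finer feature of the noise to be used in the next step. We then show that the process stops only when no estimator can do substantially better.

**Notation.** We write $\|z\|_M^2=z^\top Mz$ and use $\preceq$ for the positive-semidefinite order. The letter $C$ denotes universal constants that may change from line to line. The logistic function is $S(z)=1/(1+e^{-z})$. The training inputs are $x_1,\dots,x_N$, with $N\ge2$, and the test input is $x_{N+1}$.

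## 2 Problem set-up

We observe
$$y_i=f^{\rm tr}(x_i)+w_i+\xi_i,\qquad i=1,\dots,N,$$
at fixed inputs, which may repeat. The vector $w$ is a systematic disturbance, and $\xi$ is random noise. Let $k^f$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H_{k^f}$. Let $K^w\succeq0$ be an $N\times N$ matrix, and let $\Gamma_f>0$ and $\Gamma_w\ge0$.

**Assumption 1.** One of the following holds.

- (a) $\|f^{\rm tr}\|_{\mathcal H_{k^f}}\le\Gamma_f$, and $w=(K^w)^{1/2}z$ with $\|z\|\le\Gamma_w$. Here $w$ may depend on $\xi$.
- (b) $f^{\rm tr}\sim\mathrm{GP}(0,\Gamma_f^2k^f)$, $w\sim\mathcal N(0,\Gamma_w^2K^w)$ and $\xi$ are independent.

**Assumption 2.** For every $\varepsilon\in\{-1,1\}^N$, the vector $(\varepsilon_i\xi_i)_i$ has the same distribution as $\xi$.

Assumption 2 covers all independent symmetric noises and involves no parameter. With $\xi=0$, Assumption 1(a) is the setting of Lahr et al. [2025].

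Pad $K^w$ with a zero row and column, and choose vectors $\varphi_1,\dots,\varphi_{N+1}$ spanning $\mathbb R^d$ such that $\langle\varphi_i,\varphi_j\rangle=\Gamma_f^2k^f(x_i,x_j)+\Gamma_w^2K^w_{ij}$. The model becomes
$$y_i=\langle\varphi_i,\theta\rangle+\xi_i,\qquad f^{\rm tr}(x_{N+1})=\langle\varphi_{N+1},\theta\rangle. \tag{1}$$
Under (a), $\theta$ is an orthogonal projection of $(f^{\rm tr}/\Gamma_f,z/\Gamma_w)$, where $0/0=0$. Thus $\|\theta\|\le\sqrt2$, and every $\theta$ with $\|\theta\|\le1$ can occur. Under (b), $\theta\sim\mathcal N(0,I)$. Without loss of generality all $\varphi_i$ are nonzero, and we set $\kappa=\max_{i\le N}\|\varphi_i\|$.

For noise variances $v\in(0,\infty)^N$, define $J_v=I+\sum_{i\le N}\varphi_i\varphi_i^\top/v_i$ and
$$\Sigma_v(c)=c^\top J_v^{-1}c=\min_{a\in\mathbb R^N}\Big\{\Big\|c-\sum_ia_i\varphi_i\Big\|^2+\sum_iv_ia_i^2\Big\}. \tag{2}$$
The minimizer is $a_i=\varphi_i^\top J_v^{-1}c/v_i$, and $\Sigma_v(\varphi_{N+1})$ is the GP posterior variance at the test input. A scalar subscript stands for a constant vector. By (2), $\Sigma_v$ is nondecreasing in $v$, and $\Sigma_{\lambda v}\le\lambda\Sigma_v$ for $\lambda\ge1$.

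Our benchmarks are estimators that know the noise distribution. Suppose the $\xi_i$ are i.i.d. with density $p$. Let $\rho_p^{\rm GP}$ be the infimum of all $\rho$ such that some estimator of $f^{\rm tr}(x_{N+1})$ has error at most $\rho$ with probability at least $1/2$ under Assumption 1(b). Define $\rho_p^{\rm RKHS}$ in the same way, requiring this for every fixed pair $(f^{\rm tr},w)$ allowed by Assumption 1(a).

## 3 Kernel regression bounds for noise of unknown distribution

Section 3.1 derives a bound from a fixed guess about the noise. Section 3.2 verifies and refines such guesses using the data.

### 3.1 Solution for a fixed noise description

A *rung* is a triple $(t,b,q)$ with $t\ge0$, $b>0$ and $q\in(0,1]$. It expresses the guess that a fraction of about $q$ of the noise magnitudes lies near $t$, at resolution $b$, and that not many more lie beyond. Its *variance* is $b^2/q$. We associate with it the functions
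$$\psi(r)=S\Big(\frac{r-t}b\Big)-S\Big(\frac{-r-t}b\Big),\qquad \chi(r)=b\,\psi'(r),\qquad \omega(r)=S\Big(\frac{|r|-t}b\Big)$$
and the even convex loss $\ell(r)=b^{-1}\int_0^r\psi$. Since $|S''|\le S'\le S$,
$$|\psi|\le\omega\le1,\qquad 0<\chi\le\min(2\omega,1),\qquad \log\chi\text{ and }\log\omega\text{ are }\tfrac1b\text{-Lipschitz}. \tag{3}$$

A *configuration* assigns a rung $(t_i,b_i,q_i)$ to each training point. It determines variances $v_i=b_i^2/q_i$, standard deviations $s_i=\Sigma_v(\varphi_i)^{1/2}$ for $i\le N+1$, and the estimator
$$\hat\theta=\arg\min_{\vartheta}\ \tfrac12\|\vartheta\|^2+\sum_{i\le N}\ell_i\big(y_i-\langle\varphi_i,\vartheta\rangle\big). \tag{4}$$
We call $r\in\mathbb R^N$ *$A$-regular* for the configuration if
$$I+\sum_i\frac{\chi_i(r_i)}{b_i^2}\varphi_i\varphi_i^\top\succeq\frac{J_v}A,\qquad I+\sum_i\frac{\omega_i(r_i)}{b_i^2}\varphi_i\varphi_i^\top\preceq AJ_v. \tag{5}$$
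This property depends only on the magnitudes $|r_i|$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $A,L\ge1$, and set $\beta=28e^2A^2\sqrt L$. Fix a configuration with $\beta s_i\le b_i$ for all $i\le N$. Outside an event of probability at most $4(N+1)e^{-L}$, if $\xi$ is $A$-regular, then*
$$|\langle\varphi_i,\hat\theta-\theta\rangle|\le\beta s_i\qquad\text{for all }i\le N+1 .$$

*Sketch of proof:* Given the magnitudes of $\xi$, the error is an odd function of the signs and of $\theta$. We bound the sum of its squared changes under single sign flips. The nonlinear part of this sum is at most a small multiple of the sum itself, so the dimension does not enter. Concentration on the discrete cube then gives the claim. The detailed proof is in Appendix A.

The hypothesis of Lemma 1 concerns the unobserved vector $\xi$. However, (3) gives
$$r\text{ is }A\text{-regular and }|r_i-r_i'|\le b_i\text{ for all }i\quad\Longrightarrow\quad r'\text{ is }eA\text{-regular}. \tag{6}$$
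It can therefore be checked on the residuals of any earlier estimate whose error at each training point is known to be at most $b_i$.

### 3.2 Near-optimal solution

Fix $\delta\in(0,1/2)$ and $n=\lceil\log_2(4N)\rceil$. From now on, $\beta$ is the value in Lemma 1 for $A=620e$ and $L=C_0\log(N/\delta)$, where the universal constant $C_0$ is fixed in Appendix B.

A *ladder* consists of the rungs $(t_j,b_j,2^{-j})$ for $j=0,\dots,n$, where
$$t_0=0,\qquad b_0\in\{2^m\kappa:\ m\in\mathbb Z,\ |m|\le N+2\},\qquad b_{j+1}\in\{b_j,\,b_j/2\},\qquad \frac{t_{j+1}-t_j}{b_{j+1}}\in\{0,\dots,7\},$$
together with the coarse rungs $(0,2^kb_0,1)$ for $k\ge1$. There are $O(N^5)$ ladders.

For each ladder, start from $\hat\theta^0=0$ and $s_i^0=\|\varphi_i\|$, and record the interval $[-\beta s^0_{N+1},\beta s^0_{N+1}]$. Then repeat the following for $k=1,2,\dots$

1. Give each training point the rung of smallest variance among those with $b\ge\beta s_i^{k-1}$, breaking ties in a fixed order. Stop if the configuration has not changed.
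2. Abandon the ladder unless the residuals $y_i-\langle\varphi_i,\hat\theta^{k-1}\rangle$ are $620$-regular for the new configuration.
3. Compute its estimator $\hat\theta^k$ and its standard deviations $s^k_i$. Record the interval $\langle\varphi_{N+1},\hat\theta^k\rangle\pm\beta s^k_{N+1}$.

The proposed bound $[\underline f(x_{N+1}),\overline f(x_{N+1})]$ is the intersection of all recorded intervals. Its computation takes polynomially many eigenvalue checks and smooth, strongly convex problems (4).

The sequence of configurations of a ladder does not depend on $y$. We denote the variances and standard deviations of its last configuration by $v^\star$ and $s^\star$. To bound the width, we require that no measurement dominates its own prediction at the noise scale $\sigma$.

**Assumption 3.** $\Sigma_{\sigma^2}(\varphi_i)\le\sigma^2/(64\beta^2)$ for all $i\le N$, and $2^{-N}\le\sigma/\kappa\le2^N$.

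The first condition says that the ridge leverage scores are at most a small multiple of $1/\log(N/\delta)$. For $\Gamma_w=0$, it holds for every kernel if each input is measured at least $64\beta^2$ times. It also holds without repetitions when the inputs are dense enough, as in Proposition 2.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) With probability at least $1-\delta$, $\ \underline f(x_{N+1})\le f^{\rm tr}(x_{N+1})\le\overline f(x_{N+1})$.*

*(ii) Suppose the $\xi_i$ are i.i.d. with an even log-concave density $p$, and Assumption 3 holds for $\sigma=1/(2p(0))$. Then, with probability at least $1-2\delta$,*
$$\overline f(x_{N+1})-\underline f(x_{N+1})\le C\log^2N\,\log(N/\delta)\,\min\big\{\rho^{\rm GP}_p,\ (1+\Lambda)\rho_p^{\rm RKHS}\big\}.$$
*Here $\Lambda=\sum_{i\le N}|a_i^\star|s_i^\star/s^\star_{N+1}$, where $a^\star$ is the minimizer in (2) for $v^\star$ and $c=\varphi_{N+1}$, and the ladder is the one associated with $p$ in Appendix C.*

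*Sketch of proof:* By (6), each valid interval turns the next check into a certificate for Lemma 1, which gives (i). For (ii), the dyadic quantiles of $p$ define a ladder that passes all checks. Its last configuration satisfies $v_i^\star=V(\beta s_i^\star)$, where $V$ is nondecreasing and grows at most linearly. On the other side, no estimator can beat, by more than a constant, a GP whose noise standard deviations are the Mills ratios of the realized noise. The errors of this GP satisfy the reverse fixed-point inequality up to logarithms, and the growth bound on $V$ lets us compare the two. The detailed proof is in Appendices B–E.

The procedure uses neither $p$ nor $\sigma$. The quantity $\Lambda$ is a weighted Lebesgue constant of the GP smoother. By Cauchy–Schwarz, it is at most the square root of the effective dimension $\sum_{i\le N}(s_i^\star)^2/v_i^\star\le d$.

### 3.3 Special cases

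Both results below are proved in Appendix E.

**Case 1 (arbitrary symmetric noise).** Without log-concavity, the bound still attains the usual GP width. The median of the noise magnitude takes the place of the standard deviation.

**Proposition 1.** *Let Assumption 1 hold. Let the $\xi_i$ be independent and symmetric with $\Pr(|\xi_i|\le\sigma)\ge1/2$, and let Assumption 3 hold for $\sigma$. With probability at least $1-2\delta$, the width of the bound is at most $4\beta\,\Sigma_{\sigma^2}(\varphi_{N+1})^{1/2}$.*

No moments are needed, and the distributions may differ between measurements.

**Case 2 (noise with a hard edge).** For uniform or truncated Gaussian noise, the bound finds the edge of the support and exploits it.

**Proposition 2.** *Let Assumption 1 hold with $\Gamma_w=0$ and a Matérn kernel of smoothness $\nu$ on $[0,1]^{n_x}$, and let the inputs form a regular grid. Let the $\xi_i$ be i.i.d. with an even log-concave density that is bounded away from zero on its support. For fixed $\delta$ and large $N$, with probability at least $1-2\delta$, the width of the bound is $O\big(N^{-\nu/(\nu+n_x)}\log N\big)$.*

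## 4 Related work and discussion

### 4.1 Comparison with deterministic bounds

Take $\xi=0$ and $K^w=I$. The quantity $\Sigma_0(\varphi_{N+1})^{1/2}$, defined by the minimum in (2), is the largest value of $f(x_{N+1})$ subject to $\|f\|_{\mathcal H_{k^f}}^2/\Gamma_f^2+\sum_if(x_i)^2/\Gamma_w^2\le1$. It is therefore at most the half-width of the optimal bound of Lahr et al. [2025] for $y=0$. Moreover, $\Sigma_{\sigma^2}(\varphi_{N+1})\le(1+\sigma^2/\Gamma_w^2)\Sigma_0(\varphi_{N+1})$. If Assumption 3 holds for $\sigma=16\beta\Gamma_w$, Proposition 1 thus recovers their worst-case width up to a factor $O(\log(N/\delta))$. When random noise is present, it no longer has to be included in $\Gamma_w$.

Fast rates under bounded random noise are known in several models. These include set-membership identification of linear systems [Zeng et al., 2025] and univariate regression with one-sided errors, where Jirak et al. [2014] also adapt to the sharpness of the edge. For linear regression with uniform noise, Yi and Neykov [2024] give upper and lower bounds that nearly agree for particular designs. All of these results assume that the noise has an edge.

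### 4.2 Comparison with probabilistic bounds

A bound that is valid for all sub-Gaussian noises with a given variance proxy must cover Gaussian noise. If its width does not depend on $y$, it cannot beat the Gaussian minimax rate [Donoho, 1994]. In the setting of Proposition 2 that rate is $N^{-\nu/(2\nu+n_x)}$, which is polynomially slower.

Sign symmetry is the basis of the sign-perturbed sums method [Csáji et al., 2015] and of its kernel versions [Csáji and Kis, 2019; Csáji and Horváth, 2026]. These works give finite-sample coverage and, in some settings, consistency. They do not compare their width with what is possible under a known noise distribution. The method of Kuchibhotla et al. [2024] turns an estimator of small median bias into a confidence interval of the same rate. It leaves the construction of that estimator open, and regularized estimators are biased.

### 4.3 Comparison with adaptive estimation

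Adaptation to a symmetric noise density is classical for fixed dimension, finite Fisher information and $N\to\infty$ [Stone, 1975; Bickel, 1982]. The closest finite-sample results concern a single location parameter. Kao et al. [2024] adapt to compactly supported noise, and Compton and Valiant [2025] adapt, up to logarithms, to mixtures of symmetric log-concave densities. Compton and Schramm [2026] study adaptive linear regression with random covariates. Theorem 1 treats individual predictions for a fixed design and an arbitrary kernel, and it certifies the accuracy attained.

Several ideas in the proof come from earlier work. The principle that the usable information depends on the accuracy already reached underlies the smoothed Fisher information of Gupta et al. [2022]. For uniform noise, Step 1 is a discretized form of the iteration for $\ell_1$ Lewis weights [Cohen and Peng, 2015]. Appendix D adapts the van Trees argument [Gill and Levit, 1995] and uses a closure property familiar from reliability theory [Block and Savits, 1976].

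### 4.4 Limitations

Some redundancy is necessary for any distribution-free bound. Suppose that two admissible parameters $\theta,\theta'$ give the same means at all but $k$ training points, and that the noise is independent and symmetric. Data generated from $\theta$ can be read as data from $\theta'$ with shifted noise at those $k$ points. Multiplying this shifted noise by random signs restores Assumption 2, and it leaves the data unchanged with probability $2^{-k}$. Under $\theta$, a valid bound must therefore contain $\langle\varphi_{N+1},\theta'\rangle$ with probability at least $1-2^k\delta$. In particular, substantially fewer than $\log_2(1/\delta)$ measurements of a constant certify nothing, however small the noise is.

The constants in the proof are far too large for direct use, and we do not claim that the power of the logarithm is sharp. We do not know whether the factor $1+\Lambda$ is needed for the RKHS ball. Log-concavity cannot be weakened to unimodality in general, even for a location parameter [Compton and Valiant, 2025]. Finally, the inputs may not depend on the noise; sequentially chosen inputs can force polynomially wider intervals [Hu and Simchi-Levi, 2026].

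## 5 Conclusions

One kernel regression bound can be valid for all sign-symmetric noise, in the presence of an energy-bounded disturbance, and still be nearly optimal for each symmetric log-concave noise distribution. It has the form of a GP bound whose noise variances are certified from the data. Practical constants and a version for closed-loop data remain open.

## References

- Y. Abbasi-Yadkori. *Online learning for linearly parametrized control problems*. PhD thesis, University of Alberta, 2013.
- P. J. Bickel. On adaptive estimation. *Ann. Statist.*, 1982.
- H. W. Block and T. H. Savits. The IFRA closure problem. *Ann. Probab.*, 1976.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
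- S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. Preprint, 2025.
- B. Cs. Csáji, M. C. Campi and E. Weyer. Sign-perturbed sums. *IEEE Trans. Signal Process.*, 2015.
- B. Cs. Csáji and B. Horváth. MiNCE: Nonparametric, strongly consistent confidence envelopes for band-limited functions and their smoothed spectra. arXiv:2609.09436, 2026.
- B. Cs. Csáji and K. B. Kis. Distribution-free uncertainty quantification for kernel methods by gradient perturbations. *Mach. Learn.*, 2019.
- D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.
- S. Gupta, J. C. H. Lee, E. Price and P. Valiant. Finite-sample maximum likelihood estimation of location. *NeurIPS*, 2022.
- H. Hu and D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.
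- M. Jirak, A. Meister and M. Reiß. Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.*, 2014.
- Y.-C. Kao, M. Xu and C.-H. Zhang. Choosing the $p$ in $L_p$ loss. *COLT*, 2024.
- A. K. Kuchibhotla, S. Balakrishnan and L. Wasserman. The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B*, 2024.
- A. Lahr, J. Köhler, A. Scampicchio and M. N. Zeilinger. Optimal kernel regression bounds under energy-bounded noise. arXiv:2505.22235, 2025.
- A. Lahr, A. Scampicchio, J. Köhler and M. N. Zeilinger. Optimal uncertainty bounds for multivariate kernel regression under bounded noise. arXiv:2603.16481, 2026.
- P. Scharnhorst, E. T. Maddalena, Y. Jiang and C. N. Jones. Robust uncertainty bounds in reproducing kernel Hilbert spaces. *IEEE Trans. Automat. Control*, 2023.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 2012.
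- C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, 1975.
- J. Teutsch, O. Molodchyk, M. Leibold, T. Faulwasser and A. Lederer. On uniform error bounds for kernel regression under non-Gaussian noise. arXiv:2605.09757, 2026.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Y. Yi and M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*, 2024.
- X. Zeng, J. Yu and N. Ozay. System identification under bounded noise: optimal rates beyond least squares. arXiv:2503.16817, 2025.

# Technical Appendix

Appendix A proves Lemma 1, and Appendix B proves coverage. Appendix C builds the ladder of a log-concave density, and Appendix D proves the lower bound. Appendix E completes the proofs of Theorem 1 and of the special cases. We use three standard inequalities.

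- **Discrete cube** [Boucheron et al., 2013, Ch. 5]. Let $\varepsilon^j$ be $\varepsilon$ with its $j$-th sign flipped. If $\sum_j(F(\varepsilon)-F(\varepsilon^j))^2\le K^2$ for all $\varepsilon$, then for uniform signs $\Pr(|F-\mathbb EF|>K\sqrt L)\le2e^{-L}$.
- **Gaussian concentration** [ibid.]. If $F$ is a $K$-Lipschitz function of a standard Gaussian vector, then $\Pr(|F-\mathbb EF|>K\sqrt{2L})\le2e^{-L}$.
- **Matrix Bernstein** [Tropp, 2012]. Let $X_i$ be independent centered symmetric $d\times d$ matrices with $\|X_i\|\le\alpha$ and $\|\sum_i\mathbb EX_i^2\|\le\gamma$. Then $\Pr(\|\sum_iX_i\|\ge t)\le2d\exp\big(-t^2/(2\gamma+2\alpha t/3)\big)$.

## A Proof of Lemma 1

Condition on the magnitudes $|\xi_i|$ and suppose that they are $A$-regular. Then $\xi_i=\varepsilon_i|\xi_i|$ with independent uniform signs. Write $J=J_v$, $B=eA$, $\tilde\varphi_i=\varphi_i/b_i$, $\chi_i=\chi_i(\xi_i)$ and $\omega_i=\omega_i(\xi_i)$. By hypothesis,
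$$\|\tilde\varphi_i\|_{J^{-1}}\le1/\beta,\qquad \sum_i\omega_i\tilde\varphi_i\tilde\varphi_i^\top\preceq AJ. \tag{A.1}$$

### A.1 A surrogate problem

Let $T$ be the odd function with $T(z)=z$ on $[0,1]$, $T(z)=2-z$ on $[1,2]$, and $T(z)=0$ for $z\ge2$. Define $g_i(z)=\ell_i(|\xi_i|-b_iz)$ on $[-1,1]$. Extend it to a $C^2$ function on $\mathbb R$ whose second derivative at $z$ is the function $\chi$ of the $i$-th rung evaluated at $|\xi_i|-b_iT(z)$.

By (3), $\chi_i/e\le g_i''\le e\chi_i$, and $g_i''$ is $e\chi_i$-Lipschitz. Since $g_i''(z)=g_i''(-z)$ for $|z|\ge2$,
$$|g_i'(z)+g_i'(-z)|\le2|g_i'(0)|+2e\chi_i\le13\,\omega_i\qquad\text{for all }z. \tag{A.2}$$

Let $h(\varepsilon,\theta)$ be the minimizer of
$$F_\varepsilon(h)=\tfrac12\|\theta+h\|^2+\sum_ig_i\big(\varepsilon_i\langle\tilde\varphi_i,h\rangle\big).$$
If $|\langle\tilde\varphi_i,h(\varepsilon,\theta)\rangle|\le1$ for all $i\le N$, then the gradient of the objective in (4) vanishes at $\theta+h(\varepsilon,\theta)$. In that case $\hat\theta-\theta=h(\varepsilon,\theta)$.

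By (5), $\nabla^2F_\varepsilon\succeq J/B$ everywhere. Using also $J\succeq I$ and the symmetry of $F_\varepsilon$, we obtain
$$\|h(\varepsilon,\theta)-h(\varepsilon,\theta')\|_J\le B\|\theta-\theta'\|,\qquad h(-\varepsilon,-\theta)=-h(\varepsilon,\theta). \tag{A.3}$$

### A.2 The effect of sign flips

Fix $\varepsilon$ and $\theta$. Let $h=h(\varepsilon,\theta)$, $\Delta_j=h(\varepsilon^j,\theta)-h$, and
$$K^2=\max_{\|c\|_{J^{-1}}=1}\sum_j\langle c,\Delta_j\rangle^2 .$$
We claim that $K\le26B^2$.

The two optimality conditions and (A.2) give
$$\nabla F_\varepsilon(h+\Delta_j)-\nabla F_\varepsilon(h)=\mu_j\tilde\varphi_j,\qquad|\mu_j|\le13\,\omega_j .$$
Strong convexity and (A.1) imply $\|\Delta_j\|_J\le13B/\beta$. For $D_{ij}=\langle\tilde\varphi_i,\Delta_j\rangle$, it follows that
$$\sum_i\omega_iD_{ij}^2\le\frac{169AB^2}{\beta^2},\qquad \sum_jD_{ij}^2\le\frac{K^2}{\beta^2}. \tag{A.4}$$
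With $H=\nabla^2F_\varepsilon(h)$, Taylor's formula yields
$$H\Delta_j=\mu_j\tilde\varphi_j-\sum_i\eta_{ij}\tilde\varphi_i,\qquad|\eta_{ij}|\le\tfrac e2\chi_iD_{ij}^2\le e\,\omega_iD_{ij}^2 .$$

Let $\|c\|_{J^{-1}}=1$ and $\pi_i=\langle\tilde\varphi_i,H^{-1}c\rangle$. Since $H\succeq J/B$, we have $\|H^{-1}c\|_J\le B$, and so $\sum_i\omega_i\pi_i^2\le AB^2$. Now
$$\langle c,\Delta_j\rangle=\mu_j\pi_j-\sum_i\eta_{ij}\pi_i .$$
As a vector indexed by $j$, the first term has Euclidean norm at most $13\sqrt AB\le13B^2$. For the second term, Cauchy–Schwarz and (A.4) give
$$\sum_j\Big(\sum_i\eta_{ij}\pi_i\Big)^2\le e^2\sum_j\Big(\sum_i\omega_iD_{ij}^2\Big)\Big(\sum_i\omega_iD_{ij}^2\pi_i^2\Big)\le\Big(\frac{13B^3K}{\beta^2}\Big)^2 .$$
Hence $K\le13B^2+13B^3K/\beta^2$. Since $\beta^2\ge26B^3$, the claim follows.

### A.3 Concentration

Fix $c$ with $\|c\|_{J^{-1}}=1$.

Under Assumption 1(a), $\langle c,h(\varepsilon,0)\rangle$ is odd in $\varepsilon$ and hence centered. Its absolute value is at most $26B^2\sqrt L$, except with probability $2e^{-L}$. By (A.3), replacing $0$ with any admissible $\theta$ changes it by at most $\sqrt2B$.

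Under Assumption 1(b), $\mathbb E_\theta\langle c,h(\varepsilon,\theta)\rangle$ is odd in $\varepsilon$. By Jensen's inequality it satisfies the same bound on sign flips, and hence the same tail bound. By (A.3) and Gaussian concentration, $\langle c,h(\varepsilon,\theta)\rangle$ differs from it by at most $B\sqrt{2L}$, except with probability $2e^{-L}$.

In both cases $|\langle c,h\rangle|\le28B^2\sqrt L=\beta$, except with probability $4e^{-L}$. Apply this to $c=\varphi_i/s_i$ for all $i\le N+1$. Then $|\langle\tilde\varphi_i,h\rangle|\le\beta s_i/b_i\le1$ for $i\le N$, so $h=\hat\theta-\theta$. ∎

## B Coverage and certification

### B.1 Proof of Theorem 1(i)

Fix a ladder. We have $s^1\le s^0$. By induction, the sets of eligible rungs grow, while $v^k$ and $s^k$ decrease. In particular $\beta s_i^k\le\beta s_i^{k-1}\le b_i^k$, so Lemma 1 applies to every configuration of the sequence.

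A point never returns to a rung that it has left, and a coarse rung is used only if $b<2\beta\kappa$. The sequence therefore has at most $N(n+N+4+\log_2\beta)$ configurations. Let $M$ be the total number of stages over all ladders, including the initial ones. Then $M\le N^C\log\beta$, and we fix $C_0$ so that
$$4(N+1)Me^{-L}\le\delta .$$

At stage $0$, the inequalities $|\langle\varphi_i,\theta\rangle|\le\beta s_i^0$ always hold under Assumption 1(a). Under (b), they fail with probability at most $2(N+1)e^{-L}$. Let $\mathcal E$ be the event that they hold and that no exceptional event of Lemma 1 occurs. Then $\Pr(\mathcal E)\ge1-\delta$.

On $\mathcal E$, suppose that the error bounds of stage $k-1$ hold. Its residuals then differ from $\xi_i$ by at most $\beta s_i^{k-1}\le b_i^k$. If the check in Step 2 succeeds, $\xi$ is $620e$-regular by (6), and Lemma 1 gives the error bounds of stage $k$. By induction, every recorded interval contains $f^{\rm tr}(x_{N+1})$. ∎

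### B.2 Ladders that are not abandoned

We say that a ladder *fits* the noise if, for each of its rungs and each $i$,
$$\mathbb E\chi(\xi_i)\ge q/114,\qquad\mathbb E\omega(\xi_i)\le3q .$$

**Lemma B.1.** *Let Assumption 1 hold, let the $\xi_i$ be independent and symmetric, and let a ladder fit the noise. With probability at least $1-2\delta$, the width of the bound is at most $2\beta s^\star_{N+1}$. If, in addition, Assumption 3 holds and $b_0\ge\sigma/4$, then $v_i^\star\le b_0^2$ and $\beta s_i^\star\le b_0$ for all $i\le N$.*

*Proof.* Fix a configuration of the ladder. Evaluate the two matrices in (5) at $\xi$ and multiply them by $J_v^{-1/2}$ on both sides. The first has expectation at least $I/114$, and the second has expectation at most $3I$.

Matrix Bernstein applies to each with $\alpha=\beta^{-2}$ and $\gamma=6\beta^{-2}$. Since $\beta^2\ge13\cdot228^2L$, both matrices are within $1/228$ of their expectations, except with probability $4(N+1)e^{-L}$. Thus, with probability at least $1-\delta$, the vector $\xi$ is $228$-regular for every configuration of the ladder.

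If $\mathcal E$ also holds, then (6) and $228e<620$ show by induction that every check succeeds. The last interval is therefore recorded.

For the second claim, Assumption 3 gives $\Sigma_{\bar v}(\varphi_i)\le\bar v/(4\beta^2)$ for every number $\bar v\ge\sigma^2/16$ and every $i\le N$. Suppose that $\bar v=\max_iv_i^\star$ exceeds $b_0^2$, and let $i$ attain the maximum. The last configuration is unchanged by Step 1, so point $i$ sits on the smallest coarse rung with $b\ge\beta s_i^\star>b_0$. Hence
$$\bar v<4\beta^2(s_i^\star)^2\le4\beta^2\Sigma_{\bar v}(\varphi_i)\le\bar v,$$
a contradiction. Therefore $v_i^\star\le b_0^2$ for all $i$, and $(s_i^\star)^2\le\Sigma_{b_0^2}(\varphi_i)\le b_0^2/(4\beta^2)$. ∎

## C The ladder of a log-concave density

Let $p$ be even and log-concave, and put $\bar F(t)=\Pr(|\xi_1|>t)$. For $t\ge0$ in the interior of the support, the Mills ratio is $U(t)=\bar F(t)/(2p(t))$. It is locally Lipschitz, and
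$$U'=-1-Up'/p\in[-1,0]\qquad\text{almost everywhere}. \tag{C.1}$$
The lower bound holds because $p'\le0$. The upper bound follows by integrating $p(t+z)\le p(t)e^{zp'(t)/p(t)}$ over $z>0$.

Write $u(q)=U(\bar F^{-1}(q))$ for $q\in(0,1]$. Then $u$ is continuous and nondecreasing, $u(q)/q$ is nonincreasing, and $u(1)=\sigma$.

Let $u_j=u(2^{-j})$ and $\bar t_j=\bar F^{-1}(2^{-j})$. Let $b_j$ be the number of the form $2^m\kappa$ in $[u_j/4,u_j/2)$, and let $t_j=b_j\lfloor\bar t_j/b_j\rfloor$. Finally, define
$$V(\tau)=\min\{2^jb_j^2:\ 0\le j\le n,\ b_j\ge\min(\tau,b_0)\}.$$

**Lemma C.1.** *If $2^{-N}\le\sigma/\kappa\le2^N$, these numbers define a ladder that fits the noise. Moreover, for $0<\tau\le\tau'$,*
$$V(\tau)\le V(\tau')\le\frac{2\tau'}\tau V(\tau),\qquad\int_{2^{-n}}^1\frac{dq}{\max(u(q),\tau)^2}\le\frac n{V(\tau)} . \tag{C.2}$$

*Proof.* **Ladder.** Since $u_j/2\le u_{j+1}\le u_j$, we have $b_{j+1}\in\{b_j,b_j/2\}$. Next,
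$$\bar t_{j+1}-\bar t_j=\int_{2^{-j-1}}^{2^{-j}}u(q)\,\frac{dq}q\le u_j\log2<3b_j .$$
Thus $t_{j+1}-t_j$ is a nonnegative multiple of $b_{j+1}$ that is smaller than $4b_j\le8b_{j+1}$.

**Fit.** With probability $2^{-j-1}$ we have $\bar t_j<|\xi_1|\le\bar t_{j+1}$, and then $0\le|\xi_1|-t_j\le4b_j$. Hence $\mathbb E\chi\ge2^{-j-1}S'(4)\ge2^{-j}/114$ for the $j$-th rung.

By (C.1), $\log\bar F$ is concave on $\mathbb R$. It lies below its tangent at $\bar t_j$, so $\bar F(t)\le2^{-j}e^{-(t-\bar t_j)/u_j}$. A standard logistic variable $Z$ satisfies $\mathbb Ee^{\lambda Z}\le\pi/2$ for $|\lambda|\le1/2$. Therefore
$$\mathbb E\omega=\mathbb E\bar F(t_j+b_jZ)\le2^{-j}e^{1/2}\pi/2\le3\cdot2^{-j}.$$
For the coarse rungs, the bound on $\mathbb E\chi$ follows as for $j=0$, and $\omega\le1$.

**Properties of $V$.** Monotonicity is clear, and it suffices to treat arguments at most $b_0$. Suppose $b_j<\tau\le b_0$, and let $j'$ be the last index with $b_{j'}\ge\tau$. Then $j'<j$, $b_{j'}<2\tau$ and $2^{j'}b_{j'}\le2^jb_j$. Consequently,
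$$V(\tau)\le2^{j+1}b_j\tau\qquad\text{whenever }b_j<\tau. \tag{C.3}$$

Let $j$ attain the minimum in $V(\tau)$. If $b_j\ge\tau'$, then $V(\tau')=V(\tau)$. Otherwise (C.3) gives $V(\tau')\le2^{j+1}b_j\tau'\le(2\tau'/\tau)V(\tau)$.

The definition of $V$ and (C.3) also give $V(\tau)\le2^{j+1}\max(b_j,\tau)^2$ for every $j\le n$. On $(2^{-j-1},2^{-j}]$ we have $u\ge u_j/2>b_j$. Each of these $n$ intervals thus contributes at most $1/V(\tau)$ to the integral. ∎

## D A lower bound for estimators that know the noise distribution

Consider model (1) with $\theta\sim\mathcal N(0,I)$, at most $N$ nonzero training features, and i.i.d. noise with density $p$. The variables $Q_i=\bar F(|\xi_i|)$ are independent and uniform on $(0,1)$. Set $U_i=u(Q_i)$, and let $J$ be the random matrix $J_v$ with $v_i=U_i^2$. For $c\ne0$, define
$$R(c)^2=c^\top J^{-1}c,\qquad m(c)^2=\mathbb ER(c)^2,\qquad m_i=m(\varphi_i).$$

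**Lemma D.1.** *For all $t>0$, $\ \Pr(R(c)\le t)\le\sqrt2\,t/m(c)$.*

*Proof.* As a function of $Q$, the variable $R=R(c)$ is nondecreasing and satisfies $R(Q/k)\ge R(Q)/k$ for $k\ge1$. For an integer $k$, let $Q^{\min}$ be the coordinate-wise minimum of $k$ independent copies of $Q$. Since $(1-z/k)^k\ge1-z$ on $[0,1]$, it stochastically dominates $Q/k$. Hence
$$\Pr(R>kt)\le\Pr\big(R(Q^{\min})>t\big)\le\Pr(R>t)^k .$$
So $R/t$ is dominated by a geometric variable with success probability $\pi=\Pr(R\le t)$. This gives $m(c)^2\le2t^2/\pi^2$. ∎

**Lemma D.2.** *Every estimator $\hat g(y)$ satisfies $\Pr\big(|\hat g-\langle c,\theta\rangle|<m(c)/2400\big)\le1/4$.*

*Proof.* Let $X=J^{-1}c$, regarded as a function of $\xi$. Then
$$\|X\|^2+\sum_i\langle\varphi_i,X\rangle^2/U_i^2=\langle c,X\rangle=R^2\le\|c\|^2. \tag{D.1}$$
Let $G$ be $\langle c,\theta\rangle-\hat g(y)$, clipped to $[-\rho,\rho]$. For fixed $y$, integrate by parts in $\theta$ along the vector field $X$, against the density $e^{-\|\theta\|^2/2}\prod_ip(y_i-\langle\varphi_i,\theta\rangle)$. This gives
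$$\mathbb E\big[R^2\mathbf 1\{|\langle c,\theta\rangle-\hat g|<\rho\}\big]=\mathbb E[GW],$$
where
$$W=\langle\theta,X\rangle+\sum_i\Big(\partial_{\xi_i}\langle\varphi_i,X\rangle+\langle\varphi_i,X\rangle\frac{p'}p(\xi_i)\Big).$$

To see that there are no boundary terms, insert the cutoff $\prod_i\eta(Q_i/\epsilon)$, where $\eta$ is $1$-Lipschitz, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. By (D.1), the derivative of $Q_i$ along $X$ is at most $2p(\xi_i)U_i\|c\|=Q_i\|c\|$ in absolute value. The extra term is therefore bounded by $2\rho\|c\|\sum_i\Pr(Q_i\le2\epsilon)$, which tends to zero with $\epsilon$.

Put $\lambda_i=\varphi_i^\top J^{-1}\varphi_i/U_i^2\in[0,1]$. The derivative of $\langle\varphi_i,X\rangle$ with respect to $U_i$ is $2\lambda_i\langle\varphi_i,X\rangle/U_i$. By (C.1),
$$W=\langle\theta,X\rangle+\sum_i\operatorname{sign}(\xi_i)\,\zeta_i\,\frac{\langle\varphi_i,X\rangle}{U_i},\qquad\zeta_i=(2\lambda_i-1)U'(|\xi_i|)-1\in[-2,0].$$
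Given the magnitudes, $X$ and $\zeta$ are fixed, while $\theta$ and the signs are independent and centered. So (D.1) gives $\mathbb EW^2\le4m^2$, where $m=m(c)$, and hence $\mathbb E[GW]\le2\rho m$. By Lemma D.1,
$$\Pr\big(|\langle c,\theta\rangle-\hat g|<\rho\big)\le\Pr(R\le m/12)+\frac{144}{m^2}\,2\rho m\le\frac{\sqrt2}{12}+\frac{288\rho}m .$$
For $\rho=m/2400$, this is less than $1/4$. ∎

**Lemma D.3.** *There is a number $D$ with $1\le D\le C\log^2N$ such that the variances $v_i'=V(m_i)/D$ satisfy $\Sigma_{v'}(c)\le2m(c)^2$ for every $c$.*

*Proof.* Let $a$ be the random minimizer in (2) for the variances $U_i^2$. Let $J_{-i}$ be $J$ without its $i$-th term. By the Sherman–Morrison formula,
$$a_i=\frac{\gamma_i}{\tau_i^2+U_i^2},\qquad R(\varphi_i)^2=\frac{\tau_i^2U_i^2}{\tau_i^2+U_i^2},$$
where $\gamma_i=\varphi_i^\top J_{-i}^{-1}c$ and $\tau_i^2=\varphi_i^\top J_{-i}^{-1}\varphi_i$ are independent of $Q_i$. In particular, $\bar\tau_i=\min(\tau_i,\sigma)$ satisfies $\bar\tau_i\ge R(\varphi_i)$.

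We first show that
$$\mathbb E\big[a_i^2\max(U_i,\bar\tau_i)^2\big]\le12\,\mathbb E\big[a_i^2U_i^2\big]. \tag{D.2}$$
Condition on all $Q_j$ with $j\ne i$. The set $\{q:u(q)<\bar\tau_i\}$ is empty or an interval $(0,q_0)$ with $u(q_0)=\bar\tau_i$. On this interval, $u(q)\ge\bar\tau_iq/q_0$ and $\gamma_i^2/(4\tau_i^4)\le a_i^2\le\gamma_i^2/\tau_i^4$. Its contribution to the left side of (D.2) is at most $\gamma_i^2\bar\tau_i^2q_0/\tau_i^4$, and its contribution to $\mathbb E[a_i^2U_i^2]$ is at least one twelfth of that. Outside the interval, the two integrands coincide. This proves (D.2).

Define the events
$$\mathcal G_i=\{Q_i>2^{-n},\ \bar\tau_i\ge m_i/(6N)\},\qquad\mathcal G=\bigcap_i\mathcal G_i .$$
By Lemma D.1, $\Pr(\mathcal G)\ge1-\frac14-\frac{\sqrt2}6\ge\frac12$. Independence, (C.2) and Lemma D.1 give
$$\mathbb E\frac{\mathbf 1_{\mathcal G_i}}{\max(U_i,\bar\tau_i)^2}\le\frac n{V(m_i)}\,\mathbb E\Big[\Big(1+\frac{2m_i}{\bar\tau_i}\Big)\mathbf 1\Big\{\frac{m_i}{\bar\tau_i}\le6N\Big\}\Big]\le\frac n{V(m_i)}\Big(1+2\int_0^{6N}\min\big(1,\tfrac{\sqrt2}z\big)\,dz\Big).$$
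Define $D$ so that the right side equals $D/(24V(m_i))$. Then $1\le D\le C\log^2N$.

Let $\bar a=\mathbb E[a\mid\mathcal G]$. By Cauchy–Schwarz and (D.2),
$$\bar a_i^2\le4\cdot12\,\mathbb E[a_i^2U_i^2]\cdot\frac D{24V(m_i)}=\frac{2\,\mathbb E[a_i^2U_i^2]}{v_i'} .$$
By Jensen's inequality, $\|c-\sum_i\bar a_i\varphi_i\|^2\le2\,\mathbb E\|c-\sum_ia_i\varphi_i\|^2$. Using $\bar a$ as a candidate in (2) proves the lemma. ∎

## E Proof of Theorem 1(ii) and of the special cases

Take the ladder of Appendix C. By Lemmas B.1 and C.1, the width of the bound is at most $2\beta s^\star_{N+1}$ with probability at least $1-2\delta$. Since $\beta s_i^\star\le b_0$ and the last configuration is unchanged by Step 1,
$$v_i^\star=V(\beta s_i^\star)\qquad\text{for all }i\le N. \tag{E.1}$$

### E.1 The Gaussian process benchmark

Let $\lambda=\max\big(1,\ \max_{i\le N}\beta s_i^\star/m_i\big)$. By (E.1) and (C.2), $v_i^\star\le2\lambda V(m_i)=2\lambda Dv_i'$. Lemma D.3 then gives
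$$\Sigma_{v^\star}(c)\le4\lambda D\,m(c)^2\qquad\text{for every }c.$$
Taking $c=\varphi_i$ for $i\le N$ yields $\lambda^2\le4\lambda D\beta^2$, so $\lambda\le4D\beta^2$. Taking $c=\varphi_{N+1}$ and applying Lemma D.2,
$$\beta s^\star_{N+1}\le4D\beta^2\,m(\varphi_{N+1})\le9600\,D\beta^2\rho_p^{\rm GP}.$$
Finally, $D\beta^2\le C\log^2N\,\log(N/\delta)$.

### E.2 The RKHS benchmark

Let $g=J_{v^\star}^{-1}\varphi_{N+1}/s^\star_{N+1}$, so that $\|g\|\le\|g\|_{J_{v^\star}}=1$. Consider $\theta=\alpha g/2$ with $\alpha\sim\mathcal N(0,1)$. This is a one-dimensional instance of Appendix D with features $\phi_i=\langle\varphi_i,g\rangle/2$, from which we discard the zeros. They satisfy
$$|\phi_i|\le s_i^\star/2,\qquad\sum_i|\phi_i|s_i^\star/v_i^\star=\Lambda/2 .$$

Let $\mu\le1$ be the value of $m(1)$ in this instance, so that $m_i=\mu|\phi_i|$. By (E.1) and (C.2), $V(\mu|\phi_i|)\ge v_i^\star\mu|\phi_i|/(2\beta s_i^\star)$. Lemma D.3 therefore gives
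$$1\le2\mu^2\Big(1+D\sum_i\frac{\phi_i^2}{V(\mu|\phi_i|)}\Big)\le2\mu\,(1+D\beta\Lambda).$$

The target equals $\alpha s^\star_{N+1}/2$, and $\theta$ is admissible when $|\alpha|\le2$, which has probability at least $3/4$. By Lemma D.2, for every estimator there is an admissible $\theta$ at which an error below $\mu s^\star_{N+1}/4800$ has probability at most $1/3$. Hence
$$\beta s^\star_{N+1}\le9600\,\beta\,(1+D\beta\Lambda)\,\rho_p^{\rm RKHS}.$$
This completes the proof of Theorem 1. ∎

### E.3 Proof of Proposition 1

Choose the ladder with $b_0\in[\sigma,2\sigma)$, and with $b_j=b_0$ and $t_j=0$ for all $j$. The rungs with $j\ge1$ are never selected, so only those with $q=1$ enter the proof of Lemma B.1. These satisfy $\mathbb E\chi(\xi_i)\ge S'(1)>1/114$ and $\omega\le1$. The lemma gives $v_i^\star\le4\sigma^2$, and hence $s^\star_{N+1}\le2\Sigma_{\sigma^2}(\varphi_{N+1})^{1/2}$. ∎

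### E.4 Proof of Proposition 2

Here constants may depend on $p$, the kernel, $\Gamma_f$ and $\delta$.

Since $p$ is bounded below on its support, $u(q)\le Cq$, and so $2^jb_j\le C$. Taking the last $j\le n$ with $b_j\ge\min(\tau,b_0)$ shows that $V(\tau)\le C(\tau+1/N)$.

The RKHS is a Sobolev space of order $\nu+n_x/2$. On a cube of side $h$, each function of unit norm is therefore within $Ch^\nu$ of a polynomial of degree $\lceil\nu\rceil$. For $CN^{-1/n_x}\le h\le1$, polynomial least squares on the grid points in this cube has weights with $\sum_i|a_i|\le C$ and $\sum_ia_i^2\le C/(Nh^{n_x})$. Inserting these weights in (2) gives
$$\Sigma_v(\varphi_i)\le C\Big(h^{2\nu}+\frac{\max_jv_j}{Nh^{n_x}}\Big),\qquad i\le N+1 .$$
With $v=\sigma^2$ and $h=N^{-1/(2\nu+n_x)}$, this proves Assumption 3 for large $N$.

Now take $v=v^\star$ and $h=(\beta/N)^{1/(\nu+n_x)}$, and let $s=\max_{i\le N+1}s_i^\star$. By (E.1), $\max_jv_j^\star\le C(\beta s+1/N)$. Hence $s^2\le C(h^{2\nu}+sh^\nu)$, and so $s\le Ch^\nu$. The width is at most $2\beta s=O\big(N^{-\nu/(\nu+n_x)}\log N\big)$. ∎
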